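\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*)}

\title{Speciation in diffusion models with finite data:\\ a complete classification of the reduced equations}
\author{Claude}
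\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speciation in a diffusion model can be described as a bifurcation of the critical points of the noised density. Causin and Marta reduced it to a scalar equation, which they identified as a fold or a pitchfork under hypotheses of simplicity, nondegeneracy or symmetry. We determine what happens for finite data when none of these hypotheses is made. Every finite Gaussian mixture, and in particular every empirical distribution, has finitely many degenerate critical points over all noise levels, and each has finite codimension. When the kernel of the Hessian is not the whole space, finite codimension is the only restriction: every gradient bifurcation problem of finite codimension is equivalent to the reduced equation of an equally weighted dataset with no symmetry. When the kernel is the whole space, the problems that occur are those of finite codimension given by heat polynomials. One can even prescribe the entire bifurcation diagram above any given noise level. On the other hand, every mechanism other than the fold is removed by moving a single data point. For arbitrary fixed weights and arbitrary positions of the other points, almost every position of that point gives only nondegenerate folds. The equally weighted pair is the only exception.
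\end{abstract}

\section{Introduction}

A diffusion model generates samples by following the score of a noised data distribution from large to small noise \cite{Song}. Along the way, the density passes from one mode to many. These transitions, called speciations, were first described as symmetry-breaking phenomena \cite{Raya,Biroli}.

\medskip
\noindent Causin and Marta \cite{CM} studied them by a Lyapunov--Schmidt reduction at a critical point where the Hessian of the log-density is singular. If the kernel is one-dimensional and two posterior cumulants do not vanish, the event is a fold. Under a reflection symmetry and two other nondegeneracy conditions, it is a pitchfork. That the first case is generic rests there on a transversality property of the data, which is assumed. Two-class mixtures are treated further in \cite{CM2}. On compact manifolds, Marta and Causin \cite{MC} prove genericity of the fold for mixtures of sufficiently many heat kernels, with the weights, scales and centers all as parameters. For general solutions of the heat equation, the generic creations and annihilations of critical points were classified by Damon \cite{Damon}; see \cite{KF} for nongeneric events.

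\medskip
\noindent These results leave three questions about an actual training set, whose points are finitely many and have equal weights. Is the number of degenerate events finite? Which mechanisms can occur? How much freedom in the data is needed to leave only folds? At a \emph{fixed} noise level, finiteness of the critical set was proved only recently: by Wang \cite{Wang} for a common covariance and by Okuno \cite{Okuno} for general Gaussian mixtures, while Am\'endola and Rodriguez \cite{AR} proved finiteness of the set of modes. Such statements do not exclude a critical point that stays degenerate over an interval of noise levels. In the direction of flexibility, Enciso, Garc\'ia-Ferrero and Peralta-Salas \cite{EGP} constructed solutions of the heat equation with a local maximum that approximately follows a prescribed curve.

\medskip
\noindent We answer the three questions as follows.
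\begin{itemize}
\item \emph{Finiteness} (Theorem~\ref{thm:finite}). Every finite Gaussian mixture has finitely many degenerate critical points in $\R^d\times(0,\infty)$, all of finite codimension. In particular, the noised density is a Morse function at all but finitely many noise levels.
\item \emph{One data point suffices for genericity} (Theorem~\ref{thm:generic}). Fix the weights and all data points but one. For almost every position of that point, all degenerate critical points are nondegenerate folds. This holds in every dimension and for every number of points, except for two points of equal weight.
\item \emph{Realization of whole diagrams} (Theorem~\ref{thm:global}). Take any gradient bifurcation diagram in $q<d$ variables that is trivial at infinity and has singularities of finite codimension. It describes all the critical points of some equally weighted dataset in $\R^d$, at all noise levels above a given one. The dataset can be chosen with no symmetry, so a pitchfork does not require symmetry.
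\item \emph{Classification} (Theorem~\ref{thm:class}). For every $d$ and every dimension $q$ of the kernel, we characterize exactly the reduced equations of finite data. For $q<d$ they are, up to equivalence, all the gradient germs of finite codimension.
\end{itemize}
The idea of applying Ax's transcendence theorem to Gaussian mixtures is Wang's \cite{Wang}. We use it with the noise level, and then a data point, as additional unknowns. The realization combines an approximation argument in the spirit of \cite{EGP} with Mather's homotopy method \cite{Mather} and an equal-weight quadrature of the kind introduced by Seymour and Zaslavsky \cite{SZ}.

\medskip
\noindent Structure of the paper. Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:examples} gives three introductory examples. Sections~\ref{sec:finite}--\ref{sec:class} contain the four theorems, in the order above. Section~\ref{sec:discussion} discusses their limits. Three technical proofs are given in Appendix~\ref{sec:proofs}.

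\section{Diffusion models and degenerate points}\label{sec:setting}

\subsection{The noised density}
For a probability measure $p_0$ on $\R^d$ and $\eta>0$, set
\[
p_\eta=p_0*\mathcal N(0,\eta I),\qquad \varphi_\eta=\log p_\eta,\qquad S_\eta=\nabla\varphi_\eta,\qquad H_\eta=\nabla^2\varphi_\eta .
\]
Ornstein--Uhlenbeck noising gives the same critical points up to a rescaling \cite{CM}. The posterior at $(x,\eta)$ is the law proportional to $e^{-|x-y|^2/2\eta}p_0(dy)$. Denote its mean by $m$, its covariance by $C$ and the centered variable by $\zeta$. Differentiation under the integral gives
\begin{equation}\label{eq:tweedie}
S_\eta=\frac{m-x}{\eta},\qquad D_xm=\frac C\eta,\qquad H_\eta=\frac{C-\eta I}{\eta^2},\qquad \nabla^3\varphi_\eta=\frac{\E[\zeta^{\otimes3}]}{\eta^3}.
\end{equation}
A \emph{finite Gaussian mixture} is a measure
\begin{equation}\label{eq:mixture}
p_0=\sum_{i=1}^N\omega_i\,\mathcal N(y_i,\Sigma_i),\qquad \omega_i>0,\quad \sum_i\omega_i=1,\quad \Sigma_i\succeq0 .
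\end{equation}
Point masses are allowed. A \emph{dataset} is a finite subset of $\R^d$, and its \emph{empirical distribution} gives the same mass to each point. A dataset is \emph{asymmetric} if the identity is the only affine bijection of $\R^d$ that maps it onto itself.

\subsection{Lyapunov--Schmidt reduction}
We call $(x_c,\eta_c)$ a \emph{degenerate point} if $S_{\eta_c}(x_c)=0$ and $H_c:=H_{\eta_c}(x_c)$ is singular. Its \emph{corank} is $q=\dim\ker H_c$. As in \cite{CM}, it is a \emph{soft critical point} if also $H_c\preceq0$.

Use orthonormal coordinates $(u,v)\in\ker H_c\times(\ker H_c)^\perp$ centered at $x_c$. The equation $\nabla_v\varphi_\eta=0$ has a unique local solution $v=V(u,\eta)$. The nearby critical points then correspond to the zeros of the \emph{reduced map}
\begin{equation}\label{eq:reduced}
\Phi(u,\eta):=(\nabla_u\varphi_\eta)(u,V(u,\eta))=\nabla_u\bigl[\varphi_\eta(u,V(u,\eta))\bigr].
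\end{equation}
Its Jacobian is the Schur complement $H_{uu}-H_{uv}H_{vv}^{-1}H_{vu}$. Hence, on the graph of $V$,
\begin{equation}\label{eq:schur}
H_\eta\ \text{is congruent to}\ \operatorname{diag}(D_u\Phi,H_{vv}),\qquad \det H_\eta=\det H_{vv}\,\det D_u\Phi .
\end{equation}
If $q=1$ and $e$ is a unit vector in $\ker H_c$, then \eqref{eq:tweedie} and the equation $2\partial_\eta\varphi=\Delta\varphi+|\nabla\varphi|^2$ give the coefficients found in \cite{CM}:
\begin{equation}\label{eq:AB}
A:=\partial_u^2\Phi(0,\eta_c)=\frac{\E\ip e\zeta^3}{\eta_c^3},\qquad
B:=\partial_\eta\Phi(0,\eta_c)=\frac{\E[\ip e\zeta|\zeta|^2]}{2\eta_c^3}.
\end{equation}
A \emph{nondegenerate fold} is a degenerate point with $q=1$ and $AB\ne0$.

\subsection{Finite codimension and equivalence}
A \emph{gradient family} is a smooth map of the form $F(u,\eta)=\nabla_uf(u,\eta)$, with $u\in\R^q$. A zero of $F$ is degenerate if $\det D_uF$ vanishes there. The following notions are those of \cite{GS}, except that we also keep track of the inertia (the numbers of positive, zero and negative eigenvalues).

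\begin{definition}\label{def:codim}
A degenerate zero $z_c$ of $F$ has \emph{finite codimension} if, in the ring of smooth germs at $z_c$ with maximal ideal $\mathfrak m$,
\[
\mathfrak m^\kappa\subset\mathcal I(F):=\langle F_1,\dots,F_q,\det D_uF\rangle\qquad\text{for some }\kappa .
\]
Two gradient families $F,G$ are \emph{equivalent} if
\[
G(X(u,\eta),\eta)=M(u,\eta)F(u,\eta),
\]
where $X$ and $M$ are smooth, each $X(\cdot,\eta)$ is a diffeomorphism, $M$ is an invertible matrix, and $D_uF$, $D_uG$ have the same inertia at corresponding zeros. For germs, $X$ must match the base points.
\end{definition}

Differentiating the last identity shows that $X$ pulls $\mathcal I(G)$ back to $\mathcal I(F)$. Thus finite codimension is invariant under equivalence. It implies that, near $z_c$,
\begin{equation}\label{eq:loj}
|F(z)|+|\det D_uF(z)|\ge c\,|z-z_c|^\kappa,\qquad c>0,
\end{equation}
so the degenerate zero is isolated. If the score has finite codimension, then so does $\Phi$: substitute $v=V(u,\eta)$ and use \eqref{eq:schur}.

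\begin{lemma}[Determinacy; proof in Appendix~\ref{app:det}]\label{lem:det}
\leavevmode
\begin{enumerate}
\item If $F$ has finite codimension at $z_c$, there is $k\ge1$ such that every gradient germ with the same $k$-jet at $z_c$ is equivalent to $F$.
\item Let $J$ be a compact interval, and let $F$ be a gradient family on $\R^q\times J$ with $F=-u$ for $|u|\ge\rho$. Suppose that its degenerate zeros form a finite set $Z$, lie over the interior of $J$, and have finite codimension. Then there are $k\ge1$ and $\delta\in(0,1)$ such that a gradient family $G$ is equivalent to $F$ on $\R^q\times J$ whenever
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=3em]
\item $\|G-F\|_{C^k(\{|u|\le\rho\}\times J)}<\delta$;
\item $G$ and $F$ have the same $k$-jet at each point of $Z$;
\item $\ip uG<0$ for $|u|\ge\rho$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\section{Introductory examples}\label{sec:examples}

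The first two examples appear in \cite{CM} and show where the theorems below must stop. The third explains the source of flexibility.

\paragraph{The equally weighted pair.} Let $p_0=\frac12(\delta_{y_1}+\delta_{y_2})$ with $y_1\ne y_2$. The midpoint is degenerate at $\eta=|y_1-y_2|^2/4$, and the posterior there is symmetric. Thus $A=B=0$ for every position of the two points, and moving them never produces a fold.

\paragraph{The circle.} If $p_0$ is uniform on the unit circle of $\R^2$, then $p_\eta$ has a circle of maxima for each $\eta<1/2$. The degenerate points form a surface. Finiteness therefore fails for general compactly supported data.

\paragraph{Data in layers.} Let $p_0=\sum_j\mu_j\otimes\frac12(\delta_{b_j}+\delta_{-b_j})$ on $\R^q\times\R$. The gradient of $p_\eta$ is tangent to the hyperplane $v=0$, and on this hyperplane
\[
p_\eta(u,0)\propto\Bigl(\sum_je^{-b_j^2/2\eta}\mu_j\Bigr)*\mathcal N(0,\eta I_q)(u).
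\]
The effective data on $\R^q$ now depend on $\eta$. One transverse direction thus frees the reduced problem from the heat equation.

\section{Finiteness of the degenerate points}\label{sec:finite}

\subsection{Two tools}
Let $\Omega\subset\R^n$ be a ball with coordinates $t$. We work in the fraction field of the ring of complex-valued analytic functions on $\Omega$. Ax's theorem \cite[Theorem~3]{Ax} states that if analytic functions $\ell_1,\dots,\ell_r$ are $\mathbb Q$-linearly independent modulo constants, then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_\C\C(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})\ge r+\operatorname{rank}(\partial\ell_i/\partial t_j).
\end{equation}
Part (i) of the next lemma is the step used in \cite{Wang,Okuno}.

\begin{lemma}[Independence]\label{lem:ax}
Let $\ell_1,\dots,\ell_N$ be analytic on $\Omega$, and set $E_i=e^{\ell_i}$ and $K=\C(E_1,\dots,E_N)$.
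\begin{enumerate}
\item If every $\ell_i$ is algebraic over $K$, then every $\ell_i$ is constant.
\item If every $\ell_i$ is algebraic over $K(t_1,\dots,t_n)$, then $t_1,\dots,t_n$ are algebraically independent over $K$. Moreover, monomials in the $E_i$ with pairwise nonconstant ratios are linearly independent over $\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relabel so that $\ell_1,\dots,\ell_r$ is a basis of the rational span of the $\ell_i$ modulo constants. For some integer $D\ge1$, each $E_i$ is a constant times a Laurent monomial in $e^{\ell_1/D},\dots,e^{\ell_r/D}$. So $K$ is algebraic over $\C(E_1,\dots,E_r)$.

(i) The left side of \eqref{eq:ax} is at most $r$. If $r\ge1$, the right side is at least $r+1$. Hence $r=0$.

(ii) Choose constants $c_j\neq 0$ such that $\ell_1,\dots,\ell_r,c_1t_1,\dots,c_nt_n$ are $\mathbb Q$-independent modulo constants. At each step, only countably many values are excluded. For these functions, \eqref{eq:ax} gives transcendence degree at least $r+2n$. Removing the $n$ generators $e^{c_jt_j}$ leaves at least $r+n$. Since the $\ell_i$ are algebraic over $K(t)$, the $r+n$ functions $E_1,\dots,E_r,t_1,\dots,t_n$ are algebraically independent. Both assertions follow.
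\end{proof}

The second tool is o-minimality \cite{Wilkie,vdDM}. Consider sets defined by first-order formulas in polynomials and the real exponential. Each is a finite union of connected analytic cells, and in a definable family the number of connected components is uniformly bounded. If the projection of such a set has an interior point, then the set contains the graph of an analytic map defined on a ball in that projection.

\subsection{The finiteness theorem}

\begin{theorem}[Finiteness]\label{thm:finite}
For every finite Gaussian mixture \eqref{eq:mixture}, each degenerate point has finite codimension. The number of degenerate points in $\R^d\times(0,\infty)$ is finite, and is bounded in terms of $d$ and $N$ alone.
\end{theorem}

\begin{proof}
Set $P_i=(\Sigma_i+\eta I)^{-1}$ and
\[
c_i(\eta)=\omega_i\det(I+\Sigma_i/\eta)^{-1/2},\qquad \ell_i(x,\eta)=-\tfrac12(x-y_i)^\top P_i(x-y_i),
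\]
so that $p_\eta(x)=(2\pi\eta)^{-d/2}\sum_ic_ie^{\ell_i}$. For an independent variable $E\in(0,\infty)^N$, define $w_i=c_iE_i/\sum_jc_jE_j$ and
\begin{align*}
R(E,\eta)&=\Bigl(\sum_iw_iP_i\Bigr)^{-1}\sum_iw_iP_iy_i,\\
\Delta(E,\eta)&=\det\sum_iw_i\bigl(P_i(y_i-R)(y_i-R)^\top P_i-P_i\bigr).
\end{align*}
The map $R$ is the ridgeline map of \cite{RL}. The system $S_\eta(x)=0$, $\det H_\eta(x)=0$ is equivalent to
\begin{equation}\label{eq:system}
x=R(E,\eta),\qquad \Delta(E,\eta)=0,\qquad E_i=e^{\ell_i(x,\eta)} .
\end{equation}
This equivalence also holds in a complex neighborhood of any real point. For fixed $E$, as $\eta\to\infty$, we have $\eta P_i\to I$ and $R$ stays bounded. Therefore
\begin{equation}\label{eq:infty}
\eta^d\Delta(E,\eta)\longrightarrow(-1)^d .
\end{equation}

Let $(x_c,\eta_c)$ be a degenerate point. We claim that it is isolated among the \emph{complex} solutions of \eqref{eq:system}. Otherwise these contain a nonconstant holomorphic curve $(x(t),\eta(t))$ through it at $t=0$. Restrict $t$ to a real interval, and let $K=\C(E_1(t),\dots,E_N(t))$.

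We first show that $\eta(t)$ is algebraic over $K$. Clear the denominators of $\Delta$, which are positive for positive $E$ and $\eta$. The numerator has the form $\sum_\alpha b_\alpha(\eta)E^\alpha$, where the $b_\alpha$ are rational in $\eta,c_1,\dots,c_N$ and analytic on $(0,\infty)$. Suppose that $\eta(t)$ is transcendental over $K$. The field $L=\C(\eta(t),c_1(\eta(t)),\dots,c_N(\eta(t)))$ is algebraic over $\C(\eta(t))$, so $K$ and $L$ are free over $\C$. Since $\C$ is algebraically closed, they are linearly disjoint \cite[Ch.~VIII, \S4]{Lang}. Now expand the monomials $E(t)^\alpha$ in a basis of their $\C$-linear span. In the identity $\sum_\alpha b_\alpha(\eta(t))E(t)^\alpha=0$, the coefficient of each basis element must vanish. Evaluating the basis elements at $t=0$ gives
\[
\sum_\alpha b_\alpha(\eta(t))\,E(0)^\alpha=0\qquad\text{for all }t .
\]
As $\eta(t)$ is nonconstant, $\Delta(E(0),\cdot)$ vanishes on $(0,\infty)$. This contradicts \eqref{eq:infty}.

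So $\eta(t)$ is algebraic over $K$. The same is then true of $x(t)=R(E(t),\eta(t))$ and of every $\ell_i$. By Lemma~\ref{lem:ax}(i), the $\ell_i$ are constant. Hence $K=\C$, and $x(t)$ and $\eta(t)$ are constant. This contradiction proves the claim.

By the analytic Nullstellensatz, the holomorphic ideal generated by the components of $S_\eta$ and by $\det H_\eta$ contains a power of the maximal ideal. Taking real parts gives finite codimension. Finally, the degenerate set is discrete, and it belongs to a definable family with parameters $(\omega_i,y_i,\Sigma_i)$. It is therefore finite, with a uniform bound.
\end{proof}

\begin{remark}[Score errors]
Perturb the score by a field whose values and spatial derivatives are bounded by a small $\varepsilon$. At a degenerate zero of the perturbed field, $|S_\eta|+|\det H_\eta|=O(\varepsilon)$. By \eqref{eq:loj}, all such zeros in a fixed small neighborhood of $(x_c,\eta_c)$ lie within $O(\varepsilon^{1/\kappa})$ of it. Thus every speciation of a finite mixture obeys some H\"older bound. The displacement laws of \cite{CM} give the precise behavior at folds and symmetric pitchforks.
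\end{remark}

\section{Generic fold: one data point suffices}\label{sec:generic}

A direct use of Sard's theorem would ask for enough parameters to vary the $d+1$ equations of a degenerate point independently. One data point supplies only $d$. Lemma~\ref{lem:ax} makes up for this: it allows us to treat the posterior weights as constants while the point moves, and the problem becomes one of linear algebra.

\begin{theorem}[One-point genericity]\label{thm:generic}
Let $d\ge1$ and $N\ge2$. Fix distinct points $y_1,\dots,y_{N-1}\in\R^d$ and positive weights $\omega_1,\dots,\omega_N$ of sum one. If $N=2$, assume $\omega_1\neq\omega_2$. Then, for every $y$ outside a finite union of analytic submanifolds of $\R^d$ of dimension less than $d$, all degenerate points of
\[
p_0=\sum_{i<N}\omega_i\delta_{y_i}+\omega_N\delta_y
\]
are nondegenerate folds.
\end{theorem}

\begin{proof}
The triples $(y,x,\eta)$ for which $(x,\eta)$ is degenerate but not a nondegenerate fold form a definable set. It suffices to show that its projection to $y$ has empty interior. Suppose not. Then there is an analytic map $y\mapsto(x(y),\eta(y))$, defined on a ball $\Omega\subset\R^d$, whose values are such points.

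\smallskip
\noindent\emph{Independence of $y$ from the posterior weights.} Write $y_N=y$, and define functions on $\Omega$ by
\[
\ell_i=\frac{\ip x{y_i}-|y_i|^2/2}{\eta},\qquad E_i=e^{\ell_i},\qquad w_i=\frac{\omega_iE_i}{\sum_j\omega_jE_j}.
\]
The $w_i$ are the posterior weights, and they belong to $K=\C(E_1,\dots,E_N)$. Put $w=w_N$ and $\sigma=w(1-w)$, and let
\[
\bar y=\frac1{1-w}\sum_{i<N}w_iy_i,\qquad z_i=y_i-\bar y,\qquad C_0=\sum_{i<N}w_iz_iz_i^\top,\qquad a=y-\bar y .
\]
The entries of $\bar y$, $z_i$ and $C_0$ lie in $K$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:rankone}
x=\bar y+wa,\qquad C=C_0+\sigma aa^\top,\qquad \det(\eta I-C)=0 .
\end{equation}
Hence $x$, $\eta$ and all the $\ell_i$ are algebraic over $K(y)$. By Lemma~\ref{lem:ax}(ii), the coordinates of $y$ are algebraically independent over $K$.

\smallskip
\noindent\emph{Case 1: $\det(\eta I-C_0)\not\equiv0$.} Shrink $\Omega$ so that this determinant does not vanish. By \eqref{eq:rankone}, the kernel of $C-\eta I$ is spanned by $e=(\eta I-C_0)^{-1}a$, and $\sigma\ip ae=1$. The corank is one, so the product of the two moments in \eqref{eq:AB} vanishes on $\Omega$. By analyticity, one of them vanishes identically.

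Solving $a=(\eta I-C_0)e$ and $\sigma\ip ae=1$ for $a$ gives
\begin{equation}\label{eq:ae}
a=\frac{e}{\sigma|e|^2}-n(e),\qquad n(e):=C_0e-\frac{e^\top C_0e}{|e|^2}\,e .
\end{equation}
Thus the coordinates of $y$ lie in $K(e)$, and the $d$ coordinates of $e$ are algebraically independent over $K$ as well.

The centered variable $\zeta$ equals $z_i-wa$ with probability $w_i$, for $i<N$, and $(1-w)a$ with probability $w$. Using $\sum_{i<N}w_iz_i=0$ and $\ip ae=1/\sigma$, we obtain
\begin{align}
\E\ip e\zeta^3&=\frac{1-2w}{\sigma^2}-\frac{3w}\sigma\,e^\top C_0e+\sum_{i<N}w_i\ip e{z_i}^3,\label{eq:momA}\\
\E[\ip e\zeta|\zeta|^2]&=(1-2w)|a|^2-\frac w\sigma\tr C_0-2w\,e^\top C_0a+\sum_{i<N}w_i\ip e{z_i}|z_i|^2 .\notag
\end{align}
Since $\ip{n(e)}e=0$ and $e^\top C_0n(e)=|n(e)|^2$, substituting \eqref{eq:ae} turns the second line into
\begin{equation}\label{eq:momB}
\frac{1-2w}{\sigma^2|e|^2}-\frac w\sigma\Bigl(\tr C_0+2\,\frac{e^\top C_0e}{|e|^2}\Bigr)+\sum_{i<N}w_i\ip e{z_i}|z_i|^2+|n(e)|^2 .
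\end{equation}
Both expressions are rational functions of $e$ over $K$. The one that vanishes on $\Omega$ vanishes as a formal rational function, and so does each of its homogeneous parts. The degrees are $0,2,3$ in \eqref{eq:momA} and $-2,0,1,2$ in \eqref{eq:momB}. In either case, the lowest part gives $w=1/2$. The next part gives $C_0=0$, because $C_0\succeq0$ on $\Omega$.

The fixed points are distinct, so $C_0=0$ forces $N=2$. Then $x$ is the midpoint of $y_1$ and $y$, where $\ell_1=\ell_2$. Therefore $\omega_2=w=1/2$, which is the excluded case.

\smallskip
\noindent\emph{Case 2: $\det(\eta I-C_0)\equiv0$.} Now $\eta$ is algebraic over $K$. The coordinates of $y$, and those of $a$, are therefore algebraically independent over $K(\eta)$. The matrix determinant lemma applied to \eqref{eq:rankone} gives $a^\top\adj(\eta I-C_0)\,a=0$. The adjugate is symmetric with entries in $K(\eta)$, so it is zero. Hence $\eta>0$ is a multiple eigenvalue of $C_0$ throughout $\Omega$.

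Let $W$ be the span of the differences $y_i-y_j$, $i,j<N$. Then $C_0$ is a positive multiple of
\[
\Gamma(E)=\sum_{i<j<N}\omega_i\omega_jE_iE_j\,(y_i-y_j)(y_i-y_j)^\top ,
\]
whose range is $W$. In particular $\dim W\ge2$. The discriminant of the characteristic polynomial of $\Gamma(E)|_W$ is a polynomial $\mathcal P(E_1,\dots,E_{N-1})$, and it vanishes along $\Omega$.

We next show that this identity survives exponential tilting. Suppose that $\sum_{i<N}n_i\ell_i$ equals a constant $c$, with integers $n_i$. Then
\[
\Bigl\langle(1-w)\bar y+wy,\ \sum_{i<N}n_iy_i\Bigr\rangle=c\,\eta+\frac12\sum_{i<N}n_i|y_i|^2\in K(\eta).
\]
Independence of $y$ forces $\sum_{i<N}n_iy_i=0$. Group together the monomials of $\mathcal P$ whose ratios are constant on $\Omega$. By Lemma~\ref{lem:ax}(ii), the sum over each group vanishes on $\Omega$. By what we have just shown, the substitution $E_i\mapsto E_ie^{\ip\theta{y_i}}$ multiplies all monomials of a group by the same factor. Thus, at any fixed point of $\Omega$,
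\begin{equation}\label{eq:tilt}
\mathcal P\bigl(E_1e^{\ip\theta{y_1}},\dots,E_{N-1}e^{\ip\theta{y_{N-1}}}\bigr)=0\qquad\text{for all }\theta\in\R^d .
\end{equation}

Choose $\theta_0$ and relabel the fixed points so that $\ip{\theta_0}{y_i}$ is strictly decreasing in $i$. Take $\theta=s\theta_0$ with $s\to\infty$, and put $\lambda_i=\omega_iE_ie^{\ip\theta{y_i}}$. Then $\lambda_{i+1}/\lambda_i\to0$. Writing $y_i-y_j=(y_i-y_1)-(y_j-y_1)$, we see that the tilted quadratic form $\Gamma$ is bounded above and below by constant multiples of
\[
\xi\longmapsto\lambda_1\sum_{1<j<N}\lambda_j\ip\xi{y_j-y_1}^2 .
\]
For $1\le k\le\dim W$, let $j_k$ be the first index $j$ for which $y_2-y_1,\dots,y_j-y_1$ span a space $W_k$ of dimension $k$, and set $W_0=\{0\}$. The form is at least a constant times $\lambda_1\lambda_{j_k}|\xi|^2$ on $W_k$. It is at most a constant times $\lambda_1\lambda_{j_k}|\xi|^2$ on $W_{k-1}^\perp$. By the min--max principle, its $k$-th largest eigenvalue is of order $\lambda_1\lambda_{j_k}$. For large $s$, the eigenvalues on $W$ are therefore distinct. This contradicts \eqref{eq:tilt}.
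\end{proof}

\begin{corollary}[Random datasets]\label{cor:random}
Consider the empirical distribution of $N\ge3$ almost surely distinct random points in $\R^d$. Suppose that one of them has a conditional density given the others. Then, almost surely, there are finitely many degenerate points and all are nondegenerate folds.
\end{corollary}

\begin{proof}
Condition on the other points and apply Theorems~\ref{thm:finite} and~\ref{thm:generic}.
\end{proof}

The corollary covers independent samples from any density, with no relation between $N$ and $d$. It also covers any given dataset, however symmetric, after a Gaussian perturbation of one point. For such data, the simplicity assumption and the fold conditions (F1)--(F2) of \cite{CM} hold at every soft critical point.

\section{Realization of prescribed bifurcation diagrams}\label{sec:real}

In this section $1\le q<d$ and $\eta_0>0$ are fixed. We write $x=(u,v)$, $y=(y',y'')$ and $m=(m',m'')$ in $\R^q\times\R^{d-q}$. We also use the parameter $\beta=1/\eta\in[0,\beta_0]$, where $\beta_0=1/\eta_0$. The posterior is proportional to $e^{\beta\ip xy-\beta|y|^2/2}p_0(dy)$, so for compactly supported data $m$ is smooth up to $\beta=0$.

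\subsection{A global reduction for thin data}
Call $p_0$ \emph{thin} if it has compact support contained in $\{|y''|\le\sqrt{\eta_0}/2\}$. For thin data and $\beta\le\beta_0$, we have $\|D_vm''\|=\beta\|\Cov(y'')\|\le1/4$. The map $v\mapsto m''(u,v,\beta)$ therefore has a unique fixed point $V(u,\beta)$, which is smooth on $\R^q\times[0,\beta_0]$. Moreover $H_{vv}\prec0$ for $\eta\ge\eta_0$.

It follows that \eqref{eq:reduced} and \eqref{eq:schur} hold globally. For $\eta\ge\eta_0$, the critical points of $p_\eta$ in $\R^d$ are exactly the points $(u,V)$ with $\Phi(u,\eta)=0$. For $\varepsilon>0$, we normalize this global reduced map as
\begin{equation}\label{eq:G}
G:=(\eta+\varepsilon^{-1})\,\Phi=(1+\beta/\varepsilon)\bigl(m'(u,V,\beta)-u\bigr).
\end{equation}
It is a gradient family on $\R^q\times[0,\beta_0]$, equivalent to $\Phi$ for $\beta>0$. If thin measures with supports in a common compact set converge weakly, then $m$, $V$ and $G$ converge in $C^\infty$ on compact sets.

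\subsection{Construction of the data}

\begin{lemma}[Equal weights; proof in Appendix~\ref{app:equal}]\label{lem:equal}
There is a constant $L_d$ with the following property. Let $\mu$ be an absolutely continuous probability measure supported in a box $\mathcal B=\prod_j[-R_j,R_j]$. Let $\Psi:\R^d\to\R^n$ be analytic, with linearly independent components that tend to zero at infinity. Then, for all large $N$, there is an asymmetric dataset of $N$ points in $L_d\mathcal B$ whose empirical distribution $\mu_N$ satisfies $\int\Psi\,d\mu_N=\int\Psi\,d\mu$. Moreover, $\mu_N\to\mu$ weakly.
\end{lemma}

A derivative of $p_\eta(x)$ at a given point is the integral against $p_0$ of a polynomial times a Gaussian. Taking for $\Psi$ a basis of the span of finitely many such functions, the lemma preserves finitely many prescribed jets of the noised density.

\begin{proposition}[Approximation with exact jets; proof in Appendix~\ref{app:approx}]\label{prop:approx}
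Let $F=-u+\nabla_ug$, where $g$ is smooth with compact support in $\{|u|<\rho\}\times(0,\beta_0]$ and $\rho>1+\sup|\nabla_ug|$. Let $Z\subset\{|u|<\rho\}\times(0,\beta_0)$ be finite, let $k\ge1$, and let $\delta\in(0,1)$. Then there is $\varepsilon>0$ with the following property. For all large $N$, some asymmetric dataset of $N$ points has a thin empirical distribution whose field \eqref{eq:G} satisfies \textup{(D1)--(D3)} with $J=[0,\beta_0]$. In addition, $V$ and $D_uV$ vanish on $Z$.
\end{proposition}

\begin{theorem}[Global realization]\label{thm:global}
Let $1\le q<d$. Let $F=\nabla_uf$ be a gradient family on $\R^q\times[\eta_0,\infty)$, with $f=-|u|^2/2$ outside a compact set. Suppose that every degenerate zero of $F$ has finite codimension and lies in $\{\eta>\eta_0\}$. Then, for all large $N$, there is an asymmetric dataset of $N$ points in $\R^d$ whose empirical distribution is thin and whose global reduced map is equivalent to $F$ on $\R^q\times[\eta_0,\infty)$.

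In particular, for every $\eta\ge\eta_0$, the critical points of $p_\eta$ in the whole of $\R^d$ are in bijection with those of $f(\cdot,\eta)$. The bijection is continuous in $\eta$, and it preserves the numbers of positive and of zero Hessian eigenvalues.
\end{theorem}

\begin{proof}
In the parameter $\beta$, the family $F$ extends to $\beta=0$ by $F=-u$. Its degenerate zeros form a compact set, which is discrete by \eqref{eq:loj} and hence finite. Call this set $Z$. Set $g=f+|u|^2/2$ and choose $\rho$ as in Proposition~\ref{prop:approx}. Take $k$ and $\delta$ from Lemma~\ref{lem:det}(ii). The proposition gives datasets for which $G$, and hence $\Phi$, is equivalent to $F$. The last assertions follow from \eqref{eq:schur} and $H_{vv}\prec0$.
\end{proof}

\begin{example}[Pitchforks and multiple splittings without symmetry]\label{ex:split}
Let $q=1$, $d\ge2$, $\eta_c>\eta_0$ and $\chi=\eta-\eta_c$. Choose a smooth function $\psi$ that has the sign of its argument, equals $s$ near $s=0$, and equals $1$ for $s\ge1$. For $n\ge2$, set
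\[
F(u,\eta)=-u\prod_{j=1}^{n-1}\psi(u^2+j\chi).
\]
The function $F+u$ is odd in $u$ and compactly supported, so $F$ has a potential of the required form. Its only degenerate zero is $(0,\eta_c)$. Near that point $F=-u\prod_j(u^2+j\chi)$, and the complex system $F=\partial_uF=0$ has no other solution. So the codimension is finite.

Theorem~\ref{thm:global} gives an asymmetric dataset whose density has one mode for $\eta>\eta_c$ and exactly $n$ modes for $\eta_0\le\eta<\eta_c$. All $n$ modes emerge from a single point, at which the kernel is one-dimensional. For $n=2$ this is an exact pitchfork. The reflection symmetry assumed in \cite{CM} is thus not necessary for a pitchfork.
\end{example}

\section{Classification of the bifurcation}\label{sec:class}

A \emph{germ of corank $q$} is a gradient germ $F$ at $(0,\eta_c)\in\R^q\times(0,\infty)$ such that $F$ and $D_uF$ both vanish at that point. Every reduced map is such a germ. A \emph{heat polynomial} is a polynomial $h(u,\eta)$ with $\partial_\eta h=\frac12\Delta_uh$.

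\begin{theorem}[Complete classification]\label{thm:class}
Let $1\le q\le d$, and let $F$ be a germ of corank $q$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ is equivalent to the reduced map at a degenerate point of a finite Gaussian mixture in $\R^d$.
\item $F$ is equivalent to the reduced map at a soft critical point of the empirical distribution of an asymmetric dataset in $\R^d$.
\item $F$ has finite codimension and, if $q=d$, it is equivalent to the gradient of a heat polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

\smallskip
\noindent\emph{(a) implies (c).} Finite codimension follows from Theorem~\ref{thm:finite}. If $q=d$, the reduced map is the score, which is equivalent to $\nabla p_\eta$. Take $k$ from Lemma~\ref{lem:det}(i) for this germ. Give weight $1$ to $x-x_c$ and weight $2$ to $\eta-\eta_c$. Each weighted homogeneous part of the Taylor series of $p_\eta$ solves the heat equation. The sum $h$ of the parts of weight at most $2k+2$ is thus a heat polynomial, and $\nabla h$ has the same $k$-jet as $\nabla p_\eta$. So the two gradients are equivalent.

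\smallskip
\noindent\emph{(c) implies (b) when $q<d$.} Choose $\eta_0<\eta_c$. Using a cutoff, extend $F$ to a family $-u+\nabla_ug$ with $g$ compactly supported in $\R^q\times(\eta_0,\infty)$. Apply Proposition~\ref{prop:approx} with $Z=\{(0,1/\eta_c)\}$ and with $k$ from Lemma~\ref{lem:det}(i). Then $\Phi$ is equivalent to $F$ as a germ. Since $D_u\Phi=0$ at the base point, \eqref{eq:schur} shows that $(0,\eta_c)$ is a soft critical point of corank $q$. Since $D_uV=0$ there, the kernel of the Hessian is $\R^q\times\{0\}$. Hence the global reduced map coincides locally with \eqref{eq:reduced}.

\smallskip
\noindent\emph{(c) implies (b) when $q=d$.} We may assume that $F=\nabla h$ for a heat polynomial $h$, and we take $k$ from Lemma~\ref{lem:det}(i). Let $\Psi$ be a basis of the span of the functions
\[
y\longmapsto\partial_{x,\eta}^\alpha\bigl[(2\pi\eta)^{-d/2}e^{-|x-y|^2/2\eta}\bigr]\Big|_{(0,\eta_c)},\qquad|\alpha|\le k+1 .
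\]
For $\varepsilon>0$ and $R>1$, define a vector $s$ by
\[
\Bigl(\int_{|y|\le1}\Psi\Psi^\top dy\Bigr)s=\int_{|y|>R}\Psi\,dy+\varepsilon\int_{\R^d}\Psi(y)\,h(y,0)\,dy .
\]
The Gram matrix on the left is invertible by analyticity. For small $\varepsilon$ and large $R$, the vector $s$ is small, so the density $\mathbf 1_{|y|\le R}+\mathbf 1_{|y|\le1}\ip s\Psi$ is nonnegative. It has the same integrals against $\Psi$ as $1+\varepsilon h(\cdot,0)$, whose heat evolution is $1+\varepsilon h$.

Normalize this density and apply Lemma~\ref{lem:equal}. We obtain an asymmetric dataset for which $p_\eta$ has, at $(0,\eta_c)$, the $(k+1)$-jet of a positive multiple of $1+\varepsilon h$. Its Hessian vanishes there, so the point is soft of corank $d$. By Lemma~\ref{lem:det}(i), its score is equivalent to $\nabla h$.
\end{proof}

\begin{corollary}[Simple soft critical points]
In every dimension $d\ge2$, the scalar bifurcation equations of empirical distributions are, up to equivalence, exactly the singular scalar germs of finite codimension.
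\end{corollary}

\begin{proof}
Every scalar germ is a gradient, so Theorem~\ref{thm:class} applies with $q=1<d$.
\end{proof}

Besides the fold and the pitchfork, the list includes the transcritical bifurcation $u^2-\chi^2$, the isola $u^2+\chi^2$ and the hysteresis point $\chi-u^3$. It also includes the fold $\chi-u^2$, at which a mode disappears during generation; such folds are known for the heat equation from \cite{Damon}. The extra condition for $q=d$ cannot simply be dropped. Indeed, for $d=1$ formula \eqref{eq:AB} gives $A=2B$, which excludes this last fold.

\section{Discussion and conclusions}\label{sec:discussion}

For finite data, the local theory of speciation needs no hypotheses. There are always finitely many events, and each is determined up to equivalence by a finite jet of the score. As long as the Hessian is nonzero, any gradient bifurcation of finite codimension may occur, whether or not the data have a symmetry. Nevertheless, except for the equally weighted pair, a generic displacement of one data point leaves only folds.

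\medskip
\noindent The results have the following limits.
\begin{enumerate}
\item We do not estimate the number of events, the exponent $\kappa$, the size of $A$ and $B$ after a perturbation, or the number of points needed to realize a given diagram.
\item Theorem~\ref{thm:global} prescribes the diagram only for $\eta\ge\eta_0$. Some restriction of this kind is necessary, since each data point produces a mode as $\eta\to0$.
\item The proof of Theorem~\ref{thm:generic} uses that the fixed part of the data consists of finitely many atoms. We do not know whether one moving atom suffices in the presence of an arbitrary fixed measure.
\item All statements concern critical points at a frozen noise level. They do not describe the trajectories of a sampler.
\end{enumerate}

\appendix
\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}
We use the homotopy method \cite{Mather,GS}. Put $W=G-F$ and $F_t=F+tW$ for $t\in[0,1]$. Suppose that we have a smooth vector field $\Xi$ and a smooth matrix $L$, both depending on $(u,\eta,t)$, such that
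\begin{equation}\label{eq:homol}
W+D_uF_t\;\Xi=L\,F_t .
\end{equation}
Let $X_t$ be the flow of $\Xi$ at fixed $\eta$. Then $\frac d{dt}F_t(X_t)=L(X_t)F_t(X_t)$. Hence $F_t(X_t)=M_tF$, where $\dot M_t=L(X_t)M_t$ and $M_0=I$. At a zero of $F$, differentiation gives $D_uF_t(X_t)\,D_uX_t=M_tD_uF$. The symmetric matrices $D_uF_t(X_t)$ thus have constant rank in $t$, and therefore constant inertia. It remains to solve \eqref{eq:homol} so that the flow exists up to $t=1$.

\smallskip
\noindent(i) Translate $z_c$ to $0$. Let $\mathfrak m^\kappa\subset\mathcal I(F)$ and take $k=\kappa+1$, so that $W\in\mathfrak m^{\kappa+2}$. The generators of $\mathcal I(F_t)$ differ from those of $\mathcal I(F)$ by elements of $\mathfrak m^{\kappa+1}$, smoothly in $t$. Let $\mathbf z$ be the vector of all monomials of degree $\kappa$. Then
\[
\mathbf z=\mathbf r(z,t)+\mathbf N(z,t)\,\mathbf z,\qquad \mathbf N(0,t)=0,
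\]
where the entries of $\mathbf r$ are smooth combinations of the generators of $\mathcal I(F_t)$. The matrix $I-\mathbf N$ is invertible near $\{0\}\times[0,1]$. Thus every monomial of degree $\kappa$ is such a combination, and
\[
W=L\,F_t+(\det D_uF_t)\,b
\]
with $L$ and $b$ smooth and $b(0,t)=0$. The field $\Xi=-\adj(D_uF_t)\,b$ solves \eqref{eq:homol}. It vanishes at $z=0$, so its flow fixes that point and exists near it up to $t=1$.

\smallskip
\noindent(ii) Choose one $\kappa$ for all points of $Z$, and let $k=\kappa+1$. Put $Q=\{|u|\le\rho\}\times J$, and interpret $\dist(z,Z)$ as $1$ if $Z$ is empty. By \eqref{eq:loj} and compactness,
\[
|F|+|\det D_uF|\ge c\,\dist(z,Z)^\kappa\qquad\text{on }Q .
\]
By (D1), (D2) and Taylor's formula, $|W|+|D_uW|\le c'\delta\,\dist(z,Z)^\kappa$ on $Q$, with $c'$ independent of $G$. For small $\delta$, no $F_t$ has a degenerate zero in $Q\setminus Z$. By (D3), no $F_t$ has a zero with $|u|\ge\rho$.

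We can now solve \eqref{eq:homol} on each set of an open cover. Where $F_t\neq0$, take $\Xi=0$ and $L=WF_t^\top/|F_t|^2$. Where $|u|<\rho$ and $D_uF_t$ is invertible, take $\Xi=-(D_uF_t)^{-1}W$ and $L=0$. Near $Z\times[0,1]$, use part (i). Equation \eqref{eq:homol} is affine in $(\Xi,L)$, so a partition of unity gives a global solution. The resulting $\Xi$ vanishes for $|u|\ge\rho$, so its flow is complete.\qed

\subsection{Proof of Lemma~\ref{lem:equal}}\label{app:equal}
Choose a simplex that contains $\mathcal B$ in its interior and lies in the interior of $L_d\mathcal B$. By rescaling the coordinates, $L_d$ can be taken to depend only on $d$. After a small translation of the simplex, the barycentric coordinates of the mean of $\mu$ are pairwise distinct.

Take a sequence of distinct points of $\mathcal B$ that is equidistributed for $\mu$; almost every independent sample will do. Let $\nu_N$ be the empirical distribution of its first $N-d-1$ terms together with the $d+1$ vertices of the simplex. Then $\nu_N\to\mu$ weakly. For $s\in\R^n$, define
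\[
T_s(y)=y+D\Psi(y)^\top s,\qquad \Gamma_N(s)=\int\Psi\circ T_s\,d\nu_N,\qquad \Gamma(s)=\int\Psi\circ T_s\,d\mu .
\]
We have $\Gamma_N\to\Gamma$ in $C^1$ near $0$, and $D\Gamma(0)=\int D\Psi\,D\Psi^\top d\mu$. This matrix is invertible. Indeed, if $s$ is in its kernel, then the analytic map $\nabla\ip s\Psi$ vanishes on a set of positive Lebesgue measure. So $\ip s\Psi$ is constant, hence zero by decay, and $s=0$.

The inverse function theorem gives $s_N\to0$ with $\Gamma_N(s_N)=\Gamma(0)$ for large $N$. Let $\mu_N$ be the image of $\nu_N$ under $T_{s_N}$. These maps tend to the identity in $C^1$ on the convex set $L_d\mathcal B$, so they are eventually injective there. Thus $\mu_N$ is the empirical distribution of $N$ distinct points of $L_d\mathcal B$, it has the required integrals, and it converges to $\mu$.

For large $N$, the convex hull of these points is the simplex spanned by the displaced vertices, and their mean still has pairwise distinct barycentric coordinates. An affine bijection preserving the dataset permutes the vertices and fixes the mean. It must therefore fix every vertex, and it is the identity.\qed

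\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
Fix $r>0$ with $L_d\sqrt d\,r\le\sqrt{\eta_0}/2$. Let $\nu$ be the uniform law on $\{|y''|\le r\}$, and put $Q=\{|u|\le\rho\}\times[0,\beta_0]$. All $C^k$ norms are taken in the variables $(u,\beta)$, and are chosen to dominate the supremum of the Euclidean norm.

\smallskip
\noindent\emph{Step 1: trigonometric profiles.} For a continuous function $h:[0,r^2/2]\to\C$, set
\[
\widehat h(\beta)=\frac{\int h(|y''|^2/2)\,e^{-\beta|y''|^2/2}\,d\nu}{\int e^{-\beta|y''|^2/2}\,d\nu}.
\]
These functions are dense in $C^k[0,\beta_0]$. To see this, concentrate $h$ near a point $t\in(0,r^2/2)$. The closed span of the numerators then contains $e^{-t\beta}$. Differentiating in $t$, it also contains every $\beta^je^{-t\beta}$. The Weierstrass theorem shows that this span is everything, and the denominator is a fixed smooth positive function.

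A \emph{profile} is a real-valued finite sum $\varrho$ over frequencies $\xi\in\R^q\setminus\{0\}$ of the following form, to which we associate a function $T[\varrho]$:
\[
\varrho(y)=\sum_\xi h_\xi(|y''|^2/2)\,e^{i\ip\xi{y'}},\qquad
T[\varrho](u,\beta)=\sum_\xi\widehat h_\xi(\beta)\,e^{-|\xi|^2/2\beta}\,e^{i\ip\xi u}.
\]
The function $T[\varrho]$ is smooth up to $\beta=0$. Let $\gamma$ be smooth with compact support in $\{|u|<\rho\}\times(0,\beta_0]$. Denote by $\gamma^{\rm per}$ its $2\rho$-periodic extension in each coordinate of $u$. It agrees with $\gamma$ on $Q$, and its gradient has the same supremum.

We claim that $\nabla_u\gamma^{\rm per}$ can be approximated in $C^k(\R^q\times[0,\beta_0])$ by fields $\nabla_uT[\varrho]$. Truncate the Fourier series of $\gamma^{\rm per}$ and discard the term $\xi=0$, which does not affect the gradient. Each remaining coefficient $\gamma_\xi(\beta)$ vanishes near $\beta=0$. Hence $\gamma_\xi e^{|\xi|^2/2\beta}$ is smooth, and it can be approximated by some $\widehat h_\xi$. Taking real parts proves the claim.

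\smallskip
\noindent\emph{Step 2: positive data.} For a profile $\varrho$, for $\varepsilon>0$ with $\varepsilon\|\varrho\|_\infty\le1/2$, and for $R>0$, consider the thin probability measure
\[
\mu(dy)\propto\bigl(1+\varepsilon\varrho(y)\bigr)\,e^{-\varepsilon|y'|^2/2}\,\mathbf 1_{|y'|\le R}\,dy'\,\nu(dy'') .
\]
It is even in $y''$, so $V\equiv0$. Put $\tau=1/(\beta+\varepsilon)$ and $c=\beta\tau$, so that $1-c=\varepsilon\tau$. Let $\E_0$ refer to the following product law: $y'$ is $\mathcal N(cu,\tau I)$ conditioned on $|y'|\le R$, and $y''$ has law proportional to $e^{-\beta|y''|^2/2}\nu$. The posterior at $(u,0)$ is this law reweighted by $1+\varepsilon\varrho$. Therefore \eqref{eq:G} becomes
\begin{equation}\label{eq:Gexplicit}
G=\frac{\E_0y'-u}{\varepsilon\tau}+\frac{\Cov_0(y',\varrho)}{\tau\,(1+\varepsilon\E_0\varrho)} .
\end{equation}

A Gaussian of covariance $\tau I$ conditioned on a convex set satisfies $\operatorname{Var}\psi\le\tau\,\E|\nabla\psi|^2$ \cite{BL}. Now $\E_0y'$ vanishes at $u=0$, and its Jacobian in $u$ is $\beta\Cov_0(y')\preceq cI$. Hence $\ip u{\E_0y'}\le c|u|^2$. Put $\Lambda=\sup|\nabla_{y'}\varrho|$. Averaging first over $y''$ and applying Cauchy--Schwarz gives $|\Cov_0(y',\varrho)|\le\tau\Lambda$. Thus, for all $u$ and $\beta$, and uniformly in $\varepsilon$ and $R$,
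\begin{equation}\label{eq:far}
\ip uG\le-|u|^2+2\Lambda|u| .
\end{equation}

For fixed $\varepsilon$, let $R\to\infty$. By dominated convergence and Gaussian integration by parts, \eqref{eq:Gexplicit} converges in $C^k$ on compact sets to
\[
-u+\frac{\sum_\xi i\xi\,\widehat h_\xi\,e_\xi}{1+\varepsilon\sum_\xi\widehat h_\xi\,e_\xi},\qquad e_\xi:=e^{-\tau|\xi|^2/2}\,e^{ic\ip\xi u}.
\]
As $\varepsilon\to0$, this converges to $-u+\nabla_uT[\varrho]$ in $C^k$ on compact subsets of $\R^q\times[0,\beta_0]$. Away from $\beta=0$ this is clear. Near $\beta=0$, use $\partial_\beta\tau=-\tau^2$ and $\partial_\beta c=(1-c)\tau$. For bounded $u$, every derivative of $e_\xi$ is then bounded by a polynomial in $\tau$ times $e^{-\tau|\xi|^2/2}$. Since $\xi\neq0$, this bound is uniformly small when $\beta+\varepsilon$ is small.

\smallskip
\noindent\emph{Step 3: exact jets.} Let $\mathcal J$ be the linear map sending a gradient family to its $k$-jets at the points of $Z$. Its range $\mathcal V$ is finite-dimensional. Using polynomials and cutoffs, choose functions $g_\theta$, linear in $\theta\in\mathcal V$ and compactly supported in $\{|u|<\rho\}\times(0,\beta_0]$, such that $\mathcal J\nabla_ug_\theta=\theta$. Let $\Theta\subset\mathcal V$ be a closed ball of positive radius, centered at $0$, on which $\|\nabla_ug_\theta\|_{C^k}\le\delta/3$.

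Let $0<\delta'<\delta/6$. Apply Step 1 to $g$ and to the functions $g_\theta$ for $\theta$ in a basis of $\mathcal V$. This gives profiles $\varrho_\theta$, affine in $\theta$, with
\[
\bigl\|\nabla_uT[\varrho_\theta]-\nabla_u(g+g_\theta)^{\rm per}\bigr\|_{C^k}\le\delta'\qquad(\theta\in\Theta).
\]
Let $\Lambda$ bound $|\nabla_{y'}\varrho_\theta|$ for all $\theta\in\Theta$. The limits in Step 2 are uniform in $\theta$. We may therefore fix $\varepsilon$ and then $R$ so that the fields $G_\theta$ of the corresponding measures satisfy
\[
\bigl\|G_\theta+u-\nabla_u(g+g_\theta)^{\rm per}\bigr\|_{C^k(\{|u|\le\rho+2\Lambda\}\times[0,\beta_0])}\le2\delta' .
\]
Every $G_\theta$ satisfies (D1). It also satisfies (D3). Indeed, for $\rho\le|u|\le\rho+2\Lambda$ we have $|G_\theta+u|\le\sup|\nabla_ug|+\delta<\rho$, and for larger $|u|$ we use \eqref{eq:far}.

If $\delta'$ was chosen small enough, the continuous map
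\[
\theta\longmapsto\mathcal J\bigl(F+\nabla_ug_\theta-G_\theta\bigr)=\theta+\mathcal JF-\mathcal JG_\theta
\]
sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, at which (D2) holds. Let $\mu$ be the measure for this value of $\theta$.

\smallskip
\noindent\emph{Step 4: equal weights.} Apply Lemma~\ref{lem:equal} to $\mu$ with $\mathcal B=[-R,R]^q\times[-r,r]^{d-q}$. Choose $\Psi$ so that the $(k+1)$-jet of the noised density is preserved at $((u,0),\beta)$ for every $(u,\beta)\in Z$. By the choice of $r$, the measures $\mu_N$ are thin.

The $k$-jets of their scores agree with that of the score of $\mu$ at these points. By uniqueness of $V$ and implicit differentiation, the $k$-jets of $V$ and $G$ on $Z$ are also unchanged. This gives (D2), and $V=0$, $D_uV=0$ on $Z$.

Finally, the fields $G$ of $\mu_N$ converge to that of $\mu$ in $C^k$ on compact sets. So (D1) holds for large $N$, and (D3) holds on any given bounded range of $u$. When $|u|$ exceeds the radius of a ball centered at the origin and containing $L_d\mathcal B$, we have $\ip u{m'-u}<0$, so (D3) holds there too.\qed

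\end{document}
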